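\documentclass[11pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,titlesec}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\itshape}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Ga}{\mathrm{Ga}}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}

\title{\bf Sharp tail-robustness and Kullback-Leibler risk of shape-scale inverse-gamma mixtures with unknown global parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shape-scale mixtures of inverse-gamma distributions serve as shrinkage priors for sparse sequences of gamma means. Their tail-robustness and Kullback-Leibler risk have been studied with the grand mean and the global shrinkage parameter held fixed, although both are estimated in practice. This paper gives sharp versions of the two results for the full hierarchical model. We obtain a necessary and sufficient condition for tail-robustness and the exact decay of the shrinkage factor when several observations are large. The decay has a phase transition, which for the default scaled beta prior occurs when more than one fifth of the observations are large. We also evaluate the cumulative Kullback-Leibler risk up to a bounded term at every true mean vector. This characterizes super-efficiency and shows that the default hierarchical priors never have it. Finally, we give a single prior that attains both the smallest tail constant possible for a prior with finite mean and the leading risk coefficient of an oracle who knows which means are null.
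\end{abstract}

\section{Introduction}

Positive measurements such as sample variances or average waiting times are often modeled by gamma distributions, and in many applications all but a few of the underlying means share a common value. For this situation, \cite{HOHS} introduced global-local priors that mix an inverse-gamma distribution over its shape and scale simultaneously. They proved two theorems. Their Theorem~1 states that if the local prior has a power-logarithmic density with exponent $\alpha$ at the origin, then the shrinkage factor of a large observation $y_i$ with shape $\delta_i$ is asymptotic to $(1+\alpha)/(\delta_i\log y_i)$. Their Theorem~2 is an upper bound on the Kullback-Leibler (KL) risk for a single mean equal to the grand mean. In both theorems the grand mean $\beta$ and the global parameter $\tau$ are set to $1$. The fitted model assigns priors to $\beta$ and $\tau$, and the coordinates are then dependent.

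This paper determines both quantities in the fitted model. Suppose that $k$ of the $n$ observations are large. We show that $1+\alpha$ must be replaced by
\[
1+\min\Big\{\alpha,\ \frac{a_\tau+(n-k)\min(b,1)}{k}\Big\},
\]
where $b$ is the right-tail index of the local prior and $a_\tau$ is the index of the global prior at the origin. Suppose next that the most frequent true mean occurs $m\ge2$ times. We show that the cumulative KL risk of $N$ replications, divided by $\log N$, converges to
\[
\frac{n-m+1}{2}+\min\Big\{\frac{m-1}{2},\ mb,\ c_\tau+(n-m)\alpha\Big\},
\]
where $c_\tau$ is the right-tail index of the global prior. The limit comes from a formula for the risk with a bounded error. When $\beta$ and $\tau$ are fixed, our results replace the sufficient conditions of \cite{HOHS} by necessary and sufficient ones, and replace their risk bound by a smaller one with a matching lower bound.

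There is a large literature on these two properties for a fixed global scale. Tail-robustness was studied by \cite{CPS} and \cite{HIS20} for normal data and by \cite{DD} for counts. For a single normal mean equal to zero, \cite{CPS} and \cite{BDPW} obtained KL risk bounds with a gain of order $\log\log N$, and \cite{WY} reduced the coefficient of $\log N$ by using log-Cauchy local priors. These are upper bounds with a known shrinkage target. For the gamma model, \cite{WF} recently applied the shape-scale mixture to small area estimation. Their results on the marginal prior and the shrinkage factor are also conditional on the global parameters.

Our arguments draw on two further lines of work. In robust regression, outliers with regularly varying errors tilt the posterior by a power of the scale \citep{GH}, and logarithmic tails remove the tilt \citep{Des}. We find a similar effect for $\tau$ on the scale of $\log y_i$, and we also identify the limit when the tilted posterior is improper. This part adapts the arguments of \cite{Bre} and \cite{EG} for products of regularly varying variables. For the risk, we compare the cumulative KL divergence with a Laplace integral of the prior, as in \cite{HO} and \cite{Wat}. Phase transitions of the coefficient of $\log N$ are familiar from the latter theory. Here the integral is evaluated directly, so the mixing distributions need not have densities or compact supports.

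Section~\ref{sec:model} describes the model and the conditions on the priors. Section~\ref{sec:theory} states the main results, and Section~\ref{sec:ex} applies them to specific priors. Section~\ref{sec:dis} discusses their scope. All proofs are in the Supplementary Material that follows the references.

\section{Shape-scale mixtures for gamma-distributed observations}\label{sec:model}

\subsection{Settings and models}

For known $\delta_1,\dots,\delta_n>0$, the model of \cite{HOHS} is
\begin{equation}\label{model}
y_i\mid\la_i\sim\Ga(\delta_i,\delta_i/\la_i),\qquad
\la_i\mid\beta,\tau,u_i\sim{\rm IG}(1+\nu_i,\beta\nu_i),\qquad \nu_i=\tau u_i,
\end{equation}
with conditional independence over $i=1,\dots,n$. The second argument of $\Ga$ is the rate. The variables $u_i\sim\Pi$, $\beta\sim\Pi_\beta$ and $\tau\sim\Pi_\tau$ are independent, and the three laws are probability distributions on $(0,\infty)$. Point masses are allowed, so fixed global parameters are a special case. Throughout we assume that $E(\beta^{2n})<\infty$.

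With the shrinkage factor $\kappa_i=\nu_i/(\delta_i+\nu_i)$, the posterior mean given $y=(y_1,\dots,y_n)$ is
\begin{equation}\label{pm}
\hat\la_i=y_i-E\{\kappa_i(y_i-\beta)\mid y\}.
\end{equation}

\subsection{Local and global priors}

For $u\sim\Pi$, put
\[
M(x)=E\{u\,1(u\le x)\},\qquad \psi(t)=E(tu\,e^{-tu}).
\]
A positive function $g$ is regularly varying with index $p$ at zero (at infinity) if $g(sx)/g(x)\to s^p$ for all $s>0$ as $x\to0$ (as $x\to\infty$). Each result will say which of the following conditions it needs.
\begin{itemize}
\item[(C1)] $M$ is regularly varying at zero with index $1+\alpha<\infty$.
\item[(C2)] $\Pi((x,\infty))$ is regularly varying at infinity with index $-b$, where $0\le b\le\infty$.
\item[(C3)] $\Pi_\tau((0,x])$ is regularly varying at zero with index $a_\tau$, where $0<a_\tau\le\infty$.
\item[(C4)] $\Pi_\tau((x,2x])=x^{-c_\tau+o(1)}$ as $x\to\infty$, where $0\le c_\tau\le\infty$.
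\end{itemize}
An infinite value of $b$, $a_\tau$ or $c_\tau$ means that the probability in question decays faster than every power. Since $M(x)\le x$, condition (C1) forces $\alpha\ge0$.

\cite{HOHS} assume that $\Pi$ has a density with $\sup_{u\ge1}u\pi(u)<\infty$ and
\begin{equation}\label{old}
\pi(u)\sim Cu^{\alpha-1}\{1+\log(1+1/u)\}^{-1-\gamma}\qquad(u\to0).
\end{equation}
Condition \eqref{old} implies (C1). Their scaled beta (SB) and inverse rescaled beta (IRB) priors are
\[
\pi_{\rm SB}(u)\propto\frac{u^{a-1}}{(1+u)^{a+b}},\qquad
\pi_{\rm IRB}(u)\propto\frac{1}{u(1+u)}\frac{\{\log(1+1/u)\}^{b-1}}{\{1+\log(1+1/u)\}^{a+b}},
\]
with $a,b>0$. Both satisfy (C2). They satisfy \eqref{old} with $\alpha=a$ and $\alpha=0$, respectively. A gamma prior for $\tau$ with shape $a_\tau$ satisfies (C3), and (C4) with $c_\tau=\infty$. The default specification in \cite{HOHS} is $(a,b)=(2,1/2)$ with $\Ga(0.1,0.1)$ priors for $\beta$ and $\tau$.

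\section{Theoretical properties}\label{sec:theory}

\subsection{Tail-robustness for several large observations}

Fix $1\le k\le n$ and the values $y_{k+1},\dots,y_n$, and let $y_1,\dots,y_k$ tend to infinity. Some statements assume that, along a parameter $L\to\infty$,
\begin{equation}\label{regime}
(\log y_i)/L\to\ell_i\in(0,\infty),\qquad i=1,\dots,k.
\end{equation}
This is no restriction when $k=1$. The usual outlier scheme, in which the $y_i$ grow linearly in a common parameter, satisfies \eqref{regime} with $\ell_1=\dots=\ell_k$. Our first result requires no regularity of the priors.

\begin{prp}\label{prp:iff}
{\rm(i)} Assume \eqref{regime} and let $i\le k$. Then $E(\kappa_i\mid y)\to0$ if and only if
\begin{equation}\label{supp}
\pr(\tau u_1\le\ep)>0\quad\text{for every }\ep>0.
\end{equation}
In that case $1-\hat\la_i/y_i\sim E(\kappa_i\mid y)$.

{\rm(ii)} Let $\beta$ and $\tau$ be fixed. Then $\delta_i(\log y_i)E(\kappa_i\mid y_i)$ has a finite limit $1+\alpha$ as $y_i\to\infty$ if and only if {\rm(C1)} holds with this $\alpha$.
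\end{prp}

Part (ii) identifies the class of local priors for which the conclusion of Theorem~1 in \cite{HOHS} holds. When $\tau$ is unknown, the large observations pull it toward zero, while its prior and the other observations resist. The outcome depends on
\[
\zeta=a_\tau+(n-k)\min(b,1).
\]

\begin{thm}\label{thm:tail}
Assume {\rm(C1)} and {\rm(C3)}, and assume {\rm(C2)} if $a_\tau<\infty$; put $\zeta=\infty$ if $a_\tau=\infty$. If $\alpha=0$, suppose also that $M(x)/x$ is asymptotic to a nondecreasing function as $x\to0$.

{\rm(i)} Let $k\alpha<\zeta$. As $y_1,\dots,y_k\to\infty$ at arbitrary rates,
\[
E(\kappa_i\mid y)\sim\frac{1+\alpha}{\delta_i\log y_i},\qquad i=1,\dots,k.
\]
The posterior of $(\beta,\tau)$ converges in total variation to the distribution proportional to $\beta^k\tau^{-k\alpha}\,p(\dd\beta,\dd\tau\mid y_{k+1},\dots,y_n)$.

{\rm(ii)} Let $k\alpha\ge\zeta$ and assume \eqref{regime}. Then
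\[
\frac1k\sum_{i=1}^k\delta_i(\log y_i)E(\kappa_i\mid y)\to1+\frac{\zeta}{k}.
\]
If $\ell_1=\dots=\ell_k$, then each $\delta_i(\log y_i)E(\kappa_i\mid y)$, $i\le k$, has this limit.

{\rm(iii)} Let $k\alpha>\zeta$ and assume \eqref{regime}. Then the posterior of $L\tau$ converges weakly to the distribution on $(0,\infty)$ with density proportional to $t^{\zeta-1}\prod_{i=1}^k\psi(\ell_it)$.
\end{thm}

The additional assumption for $\alpha=0$ holds under \eqref{old}. Hence Theorem~1 of \cite{HOHS} is the case $n=k=1$, $\beta=\tau=1$ of part (i). In part (iii), the large observations drive $\tau$ to zero at the rate $1/\log y_i$, and the constant obtained by conditioning on $\tau$ is no longer correct.

The logarithmic rate is not a defect of the particular mixture \eqref{model}. It follows from having a finite prior mean.

\begin{prp}\label{prp:opt}
In the gamma sampling model, let $(\la_1,\dots,\la_n)$ have any proper prior with $E(\la_1)<\infty$. For fixed $y_2,\dots,y_n$,
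\[
\limsup_{y_1\to\infty}\ \delta_1(\log y_1)\Big\{1-\frac{E(\la_1\mid y)}{y_1}\Big\}\ge1.
\]
\end{prp}

Thus the constant $1$, which Theorem~\ref{thm:tail} gives for $\alpha=0$, is optimal among all such priors. In particular, none of them keeps $y_1-E(\la_1\mid y)$ bounded.

\subsection{Kullback-Leibler risk under sparsity}

Let $f(\cdot\mid\la)$ be the density of the vector $y$, and suppose that independent replications are drawn from $f(\cdot\mid\la^0)$ for some $\la^0\in(0,\infty)^n$. Let $\hat f_j$ be the Bayes predictive density based on the first $j$ replications. The Ces\`aro-mean risk is
\[
R_N=\frac1N\sum_{j=0}^{N-1}E\big[D^{\rm KL}\{f(\cdot\mid\la^0),\hat f_j\}\big].
\]
A prior density that is continuous and positive at $\la^0$ gives $NR_N=(n/2)\log N+O(1)$ \citep{CB}. We therefore call a prior \emph{super-efficient} at $\la^0$ if $NR_N-(n/2)\log N\to-\infty$.

We treat two cases together, in each of which we define integers $m$ and $d$.
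\begin{itemize}
\item \textit{Known grand mean.} Here $\beta$ is fixed, $m$ is the number of $i$ with $\la_i^0=\beta$, and $d=m$.
\item \textit{Unknown grand mean.} Here $\beta$ has a continuous positive density on $(0,\infty)$, $m$ is the largest number of equal coordinates of $\la^0$, and $d=m-1$.
\end{itemize}
Label these $m$ null coordinates $1,\dots,m$. Put $V_i=1+\min(\tau u_i,N)$, let $V_{(1)}\le\dots\le V_{(m)}$ be the ordered values of $V_1,\dots,V_m$, and define
\[
\Phi_N=(V_{(1)}\cdots V_{(d)})^{1/2},\qquad S_N=E\{\psi(1+\tau)^{n-m}\,\Phi_N\}.
\]
The expectation is under the prior, and an empty product equals $1$.

\begin{thm}\label{thm:KL}
{\rm(i)} Assume either {\rm(C1)} or $E(\tau^{n/2})<\infty$. Then, for every $\la^0$,
\[
NR_N=\frac n2\log N-\log S_N+O(1).
\]
Hence the prior is super-efficient at $\la^0$ if and only if $S_N\to\infty$. If $E(\tau^{n/2})<\infty$, then $S_N$ may be replaced by $E(\Phi_N)$ computed with $\tau=1$.

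{\rm(ii)} Assume {\rm(C1)}, {\rm(C2)} and {\rm(C4)}, and let $d\ge1$. Then
\[
\lim_{N\to\infty}\frac{NR_N}{\log N}=\frac{n-d}{2}+\min\Big\{\frac d2,\ mb,\ c_\tau+(n-m)\alpha\Big\}.
\]
\end{thm}

An oracle who knows the null coordinates has $n-d$ free parameters and attains the coefficient $(n-d)/2$. No procedure has $\limsup NR_N/\log N<(n-d)/2$ on a set of positive Lebesgue measure in that submodel \citep{Ris,BH}. The three terms in the minimum are the additional costs of three ways to fit the null means. One may estimate them separately, make their $m$ local parameters large, or make $\tau$ large while making the other $n-m$ local parameters small.

\section{Examples}\label{sec:ex}

\subsection{Fixed global parameters}

We begin with the setting of Theorem~2 in \cite{HOHS}.

\begin{cor}\label{cor:one}
Let $n=1$ and $\beta=\tau=1$, and let $\Pi$ be arbitrary. If $\la^0\ne1$, then $NR_N=\frac12\log N+O(1)$. The prior is super-efficient at $\la^0=1$ if and only if $E(u^{1/2})=\infty$. If $\la^0=1$ and $\pi(u)\sim Cu^{-1-b}$ as $u\to\infty$, then
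\[
NR_N=O(1)+\begin{cases} b\log N,&0<b<1/2,\\ \frac12\log N-\log\log N,&b=1/2,\\ \frac12\log N,&b>1/2.\end{cases}
\]
\end{cor}

For comparison, the proof in \cite{HOHS} gives $NR_N\le\log N-\log\log N+O(1)$ for all $0<b\le1/2$. That bound lies above the regular value $\frac12\log N$.

\subsection{Gamma priors for the global parameters}

\begin{cor}\label{cor:default}
Let $\beta$ and $\tau$ have gamma priors.

{\rm(i)} The SB and IRB priors are super-efficient at $\la^0$ if and only if $b\le(m-1)/(2m)$. For the default value $b=1/2$, we have $NR_N=(n/2)\log N+O(1)$ at every $\la^0$.

{\rm(ii)} Under the default SB specification, Theorem~\ref{thm:tail}{\rm(i)} applies with constant $3$ if $k\le n/5$. If $k>n/5$, then parts {\rm(ii)} and {\rm(iii)} apply with $\zeta=0.1+(n-k)/2$.
\end{cor}

Thus the gain of $\log\log N$ in Corollary~\ref{cor:one} is lost when the grand mean is estimated, however many true means coincide.

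\subsection{A prior that is optimal in both senses}

Both difficulties disappear when the IRB prior is combined with a logarithmic tail for the global parameter. \cite{WY} and \cite{HIS20} used tails of this kind for local parameters.

\begin{cor}\label{cor:best}
Let $\Pi$ be any IRB prior, let $\beta$ have a gamma prior, and let $\tau$ have density $(1+\tau)^{-1}\{1+\log(1+\tau)\}^{-2}$. For every $k\le n$ and arbitrary rates of divergence of $y_1,\dots,y_k$,
\[
E(\kappa_i\mid y)\sim\frac{1}{\delta_i\log y_i},\qquad i=1,\dots,k.
\]
Moreover, for every $\la^0$,
\[
NR_N=\frac{n-m+1}{2}\log N+O(\log\log N).
\]
\end{cor}

Both logarithmic tails are needed in the following sense. If $b>0$ and $2\le m<n$, then Theorem~\ref{thm:KL}(ii) gives the oracle coefficient only when $\alpha=c_\tau=0$.

\section{Discussion}\label{sec:dis}

Estimating the global parameters changes both theoretical properties of shape-scale mixtures. The behavior of the prior for $\tau$ at the origin enters the tail constant, and its behavior at infinity enters the KL risk.

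All results are for fixed $n$. The bounded term in Theorem~\ref{thm:KL} depends on $n$, so Corollary~\ref{cor:default} does not contradict the good numerical performance reported for the default priors. The limits in Theorem~\ref{thm:tail} are taken in $\log y_i$ and may be approached slowly. We have not treated growing $n$, or the case $k\alpha\ge\zeta$ when the $\log y_i$ have different orders of magnitude.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelem}{S\arabic{lem}}

\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Preliminaries}

The letters $c$ and $C$ denote positive constants that may change between occurrences, and $g\asymp h$ means $ch\le g\le Ch$. We write $x\wedge x'=\min(x,x')$ and $L_i=\log y_i$. We use the following standard facts. The numbers in (P1)--(P3) refer to \cite{BGT}.
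\begin{itemize}
\item[(P1)] (Theorem 1.7.1$'$.) Let $U$ be nondecreasing with $U(0)=0$ and $\hat U(t)=\int e^{-tx}\dd U(x)<\infty$ for $t>0$, and let $p\ge0$. Then $U$ is regularly varying at zero with index $p$ if and only if $\hat U$ is regularly varying at infinity with index $-p$. In that case $\hat U(t)\sim\Gamma(1+p)U(1/t)$.
\item[(P2)] (Theorems 1.5.2 and 1.5.6.) If $g$ is regularly varying with index $p$, then $g(sx)/g(x)\to s^p$ locally uniformly in $s>0$. For each $\eta>0$, Potter's bound $g(sx)/g(x)\le2\max(s^{p+\eta},s^{p-\eta})$ holds when $x$ and $sx$ are both close enough to the limit point.
\item[(P3)] (Propositions 1.5.8 and 1.5.9a.) If $g\ge0$ is locally integrable on $[0,\infty)$ and regularly varying at infinity with index $p\ge-1$, then $\int_0^xg$ is regularly varying with index $p+1$.
\item[(P4)] If differentiable convex functions converge pointwise on an open interval to a differentiable function, then their derivatives converge to its derivative.
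\item[(P5)] $\Gamma(1+z)\asymp(1+z)^{1/2}z^ze^{-z}$ uniformly in $z>0$.
\end{itemize}
The function $\psi$ is continuous on $[0,\infty)$, positive on $(0,\infty)$ and bounded by $1$. Since $\psi(t)=t\hat M(t)$, condition (C1) and (P1) give
\begin{equation}\label{psi}
\psi(t)\sim\Gamma(2+\alpha)\,tM(1/t)\qquad(t\to\infty),
\end{equation}
so that $\psi$ is then regularly varying with index $-\alpha$.

\section{Lemmas}

This section contains three lemmas used for the results on tail-robustness. Let $p(y\mid\nu,\beta)$ be the density of one observation with shape $\delta$ after integrating out $\la$, and put $q(\nu,\beta)=y^2p(y\mid\nu,\beta)/\beta$. Direct integration gives
\begin{equation}\label{q}
q(\nu,\beta)=\nu K(\nu)\Big(\frac{\delta y}{\delta y+\beta\nu}\Big)^{\delta+1}\Big(\frac{\beta\nu}{\delta y+\beta\nu}\Big)^{\nu},\qquad
K(\nu)=\frac{\Gamma(\nu+\delta+1)}{\Gamma(\nu+1)\Gamma(\delta+1)}.
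\end{equation}
We write $q_i$ for this function when $(y,\delta)=(y_i,\delta_i)$.

\begin{lem}\label{lem:q}
The following hold with constants that do not depend on $(\nu,\beta,y)$.
\begin{itemize}
\item[\rm(i)] $q\le C(\nu\wedge1)$.
\item[\rm(ii)] If $0<\ep\le1$ and $\nu\ge\ep$, then $q\le C_\ep(\beta/y)^{\ep/2}$.
\item[\rm(iii)] Write $q=\nu y^{-\nu}r$. Then $r\le C(1+\beta)$ for $\nu\le1$. For each $\beta$, $r\to1$ as $\nu\to0$, uniformly in $y\ge1$.
\item[\rm(iv)] For fixed $(y,\beta)$, $q/(\nu\wedge1)$ extends to a continuous positive function of $\nu\in[0,\infty]$.
\end{itemize}
\end{lem}

\begin{proof}
Let $h(z)=(\delta z)^\delta e^{-\delta z}/\Gamma(\delta)$. Then $q=(y/\beta)E\{h(y/\la)\}$ with $\la\sim{\rm IG}(1+\nu,\beta\nu)$. For $1\le p\le2$ we have $h(z)\le Cz^{-p}$. Therefore, if also $p<1+\nu$,
\[
q\le C(\beta/y)^{p-1}\,\frac{\nu^p\,\Gamma(1+\nu-p)}{\Gamma(1+\nu)}.
\]
For $p=1$ this gives $q\le C$. Together with $q\le\nu K(\nu)$, it proves (i). For $p=1+\ep/2$, the last fraction is continuous on $[\ep,\infty)$ and tends to $1$, which proves (ii). Part (iii) follows from
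\[
r=K(\nu)\Big(1+\frac{\beta\nu}{\delta y}\Big)^{-\nu-\delta-1}\Big(\frac{\beta\nu}{\delta}\Big)^\nu .
\]
For (iv), \eqref{q} gives $q/\nu\to1$ as $\nu\to0$. As $\nu\to\infty$, $\la\to\beta$ in probability, and so $q\to(y/\beta)h(y/\beta)>0$.
\end{proof}

For $j>k$, let $\bar q_j(\beta,\tau)=\int q_j(\tau u,\beta)\Pi(\dd u)$. Define the probability measure
\[
\Lambda(\dd\beta,\dd\tau)\propto\beta^n\prod_{j>k}\bar q_j(\beta,\tau)\,\Pi_\beta(\dd\beta)\Pi_\tau(\dd\tau)
\propto\beta^k\,p(\dd\beta,\dd\tau\mid y_{k+1},\dots,y_n).
\]
It does not depend on $y_1,\dots,y_k$. Let $G$ be its $\tau$-marginal, which has the same null sets as $\Pi_\tau$, and write $G(x)=G((0,x])$.

\begin{lem}\label{lem:G}
{\rm(i)} The conditional law of $\beta$ satisfies $\Lambda(\dd\beta\mid\tau)\le C\beta^n\Pi_\beta(\dd\beta)$, uniformly in $\tau$.

{\rm(ii)} Under {\rm(C2)} and {\rm(C3)} with $a_\tau<\infty$, $G(x)$ is regularly varying at zero with index $\zeta$. Under {\rm(C3)} with $a_\tau=\infty$, $G(x)=O(x^p)$ as $x\to0$ for every $p$.
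\end{lem}

\begin{proof}
Put $w(\tau)=\int(\tau u\wedge1)\Pi(\dd u)$ and $W(\tau)=\int\beta^n\prod_{j>k}\bar q_j(\beta,\tau)\Pi_\beta(\dd\beta)$, so that $G(\dd\tau)\propto W(\tau)\Pi_\tau(\dd\tau)$. By Lemma~\ref{lem:q}(i) and (iv), $c_j(\beta)w(\tau)\le\bar q_j(\beta,\tau)\le Cw(\tau)$ for some $c_j(\beta)>0$. Hence $W\asymp w^{n-k}$ on $(0,\infty)$, and (i) follows. Since $W$ is bounded, the second assertion of (ii) also follows.

For the first assertion, let $b'=b\wedge1$. We have $w(\tau)=\tau\int_0^{1/\tau}\Pi((x,\infty))\dd x$. Thus $w$ is regularly varying at zero with index $b'$, by (P3) if $b\le1$ and because $E(u)<\infty$ if $b>1$. Consider the probability measures
\[
\mu_\tau(\dd\nu)=(\nu\wedge1)\,\pr(\tau u\in\dd\nu\mid\tau)/w(\tau)
\]
on the compact space $[0,\infty]$, and the continuous functions $h_s(\nu)=(s\nu\wedge1)/(\nu\wedge1)$ for $s>0$. As $\tau\to0$,
\[
\int h_s\,\dd\mu_\tau=w(s\tau)/w(\tau)\to s^{b'}.
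\]
The integrals $\int h_s\dd\mu$ determine a probability measure $\mu$ on $[0,\infty]$, because their right derivative in $s$ is $\int_{[0,1/s)}\max(1,\nu)\mu(\dd\nu)$. Hence $\mu_\tau$ has a single weak limit point and converges. By Lemma~\ref{lem:q}(iv), $\bar q_j(\beta,\tau)/w(\tau)$ has a positive limit for each $\beta$. Dominated convergence now gives $W(\tau)\sim Cw(\tau)^{n-k}$. Finally,
\[
\frac{\int_{(0,x]}w^{n-k}\,\dd\Pi_\tau}{w(x)^{n-k}\,\Pi_\tau((0,x])}\to\int_0^1t^{(n-k)b'}a_\tau t^{a_\tau-1}\dd t=\frac{a_\tau}{\zeta}.
\]
Indeed, the law of $\tau/x$ given $\tau\le x$ converges weakly to the density $a_\tau t^{a_\tau-1}$, while $w(tx)/w(x)$ is at most $1$ and converges locally uniformly on $(0,1]$. Thus $G(x)\sim Cw(x)^{n-k}\Pi_\tau((0,x])$, which proves (ii).
\end{proof}

Let $E_*$ denote expectation over $(\beta,\tau,u_1,\dots,u_k)$ under $\Lambda\otimes\Pi^k$. With respect to this measure the posterior has density $F/E_*(F)$, where $F=\prod_{j\le k}q_j(\nu_j,\beta)$. We compare $F$ with $F_0=\prod_{j\le k}\nu_je^{-\nu_jL_j}$. Define
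\begin{equation}\label{Z}
Z(t_1,\dots,t_k)=E_*\Big(\prod_{j\le k}\nu_je^{-\nu_jt_j}\Big)=\frac{1}{t_1\cdots t_k}\int\prod_{j\le k}\psi(\tau t_j)\,G(\dd\tau),
\end{equation}
and let $Z_i=-\partial Z/\partial t_i$. Both $Z$ and $Z_i$ decrease in every argument. With $\mathbf L=(L_1,\dots,L_k)$, we have $Z(\mathbf L)=E_*(F_0)$ and $Z_i(\mathbf L)=E_*(\nu_iF_0)$.

\begin{lem}\label{lem:red}
Under \eqref{regime} and \eqref{supp}, both $Z(\mathbf L)$ and $Z_i(\mathbf L)$ are at least $e^{-o(L)}$, and
\[
E_*|F-F_0|=o\{Z(\mathbf L)\},\qquad E_*|\delta_i\kappa_iF-\nu_iF_0|=o\{Z_i(\mathbf L)\}.
\]
Consequently $\delta_iE(\kappa_i\mid y)\sim Z_i(\mathbf L)/Z(\mathbf L)$, and the total variation distance between the posterior and the law with density $F_0/Z(\mathbf L)$ tends to zero.
\end{lem}

\begin{proof}
Let $A_\ep=\{\max_{j\le k}\nu_j\le\ep\}$. Its probability under $\Lambda\otimes\Pi^k$ is $\int\Pi((0,\ep/\tau])^kG(\dd\tau)$, which is positive by \eqref{supp}. Restricting to $A_\ep$ shows that $Z(\mathbf L)$ and $Z_i(\mathbf L)$ are at least $c_\ep\exp(-\ep\sum_jL_j)$. As $\ep$ is arbitrary, both are at least $e^{-o(L)}$.

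Fix $\ep\in(0,1]$. By Lemma~\ref{lem:q}(i) and (ii), on the complement of $A_\ep$ and for large $L$,
\[
(1+\delta_i\kappa_i)F+(1+\nu_i)F_0\le C_\ep(1+\beta)\sum_{j\le k}e^{-\ep L_j/2}.
\]
The expectation of the right side is exponentially small in $L$, and hence negligible.

On $A_\ep$, use Lemma~\ref{lem:q}(iii) and $\delta_i\kappa_i/\nu_i=\delta_i/(\delta_i+\nu_i)$. These give
\[
|F-F_0|\le\omega_\ep(\beta)F_0,\qquad|\delta_i\kappa_iF-\nu_iF_0|\le\omega_\ep(\beta)\nu_iF_0,
\]
where $\omega_\ep$ does not depend on $y_1,\dots,y_k\ge1$, $\omega_\ep(\beta)\le C(1+\beta)^k$, and $\omega_\ep(\beta)\to0$ as $\ep\to0$. Since $F_0$ and $\nu_i$ do not involve $\beta$, Lemma~\ref{lem:G}(i) bounds both relative errors on $A_\ep$ by $C\int\omega_\ep(\beta)\beta^n\Pi_\beta(\dd\beta)$. This tends to zero with $\ep$ by dominated convergence, because $E(\beta^{2n})<\infty$. Letting $L\to\infty$ and then $\ep\to0$ finishes the proof.
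\end{proof}

\section{Proofs of Propositions 1 and 2}

\begin{proof}[Proof of Proposition \ref{prp:iff}]
If \eqref{supp} fails for some $\ep$, then $\kappa_i\ge\ep/(\delta_i+\ep)$ almost surely. Suppose that \eqref{supp} holds. The proof of Lemma~\ref{lem:red} shows that the posterior probability of $A_\ep$ tends to one for each $\ep$, so $E(\kappa_i\mid y)\to0$. Moreover, since $F$ and $Z(\mathbf L)$ are bounded, Lemma~\ref{lem:red} gives
\[
E(\beta\mid y)\le C/E_*(F)\le e^{o(L)},\qquad E(\kappa_i\mid y)\ge e^{-o(L)}.
\]
Thus $E(\kappa_i\beta\mid y)/y_i=o\{E(\kappa_i\mid y)\}$, and \eqref{pm} completes the proof of (i).

For (ii), the coordinates are independent, so we may take $n=k=1$. Each of the two statements implies \eqref{supp}. By Lemma~\ref{lem:red}, the first statement is equivalent to $-tZ'(t)/Z(t)\to1+\alpha$. Integrating over $[t,st]$ shows that this implies $Z(st)/Z(t)\to s^{-1-\alpha}$. The converse follows by applying (P4) to the convex functions $s\mapsto Z(st)/Z(t)$. Since $Z(t)=\tau\hat M(\tau t)$, regular variation of $Z$ with index $-1-\alpha$ is equivalent to (C1) by (P1).
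\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:opt}]
Let $P$ be the conditional law of $\la_1$ given $y_2,\dots,y_n$. It has a finite mean because the likelihood of $y_2,\dots,y_n$ is bounded. Drop the index $1$ and put
\[
H(y)=\int\la^{1-\delta}e^{-\delta y/\la}P(\dd\la).
\]
Differentiation gives a Tweedie-type identity, and Fubini's theorem gives an integral constraint:
\[
-\frac{H'(y)}{H(y)}=\frac{\delta}{E(\la\mid y)},\qquad
\int_0^\infty y^{\delta-1}H(y)\dd y=\frac{\Gamma(\delta)}{\delta^\delta}\int\la\,P(\dd\la)<\infty.
\]
If the assertion fails, there is $\theta\in(0,1)$ such that $E(\la\mid y)\ge y\{1-\theta/(\delta\log y)\}$ for all large $y$. Then $-H'/H\le\delta/y+1/(y\log y)$ for all large $y$. Hence $H(y)\ge c\,y^{-\delta}/\log y$, which contradicts the integral constraint.
\end{proof}

\section{Proof of Theorem 1}

\begin{proof}[Proof of part (i)]
Choose $\eta>0$ with $k(\alpha+\eta)<\zeta$. There is $t_0$ such that
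\begin{equation}\label{potter}
\psi(st)/\psi(t)\le C(1+s^{-\alpha-\eta})\qquad(s>0,\ t\ge t_0).
\end{equation}
For $s\ge1$, this follows from (P2) if $\alpha>0$, and from \eqref{psi} and the monotonicity assumption if $\alpha=0$. For $t_0/t\le s\le1$, it follows from (P2). For $s<t_0/t$, use $\psi\le1$ and $1/\psi(t)\le Ct^{\alpha+\eta}\le C(t_0/s)^{\alpha+\eta}$.

For $i\le k$, put
\[
X_i(\beta,\tau)=\frac{L_i}{\psi(L_i)}E_*(q_i\mid\beta,\tau),\qquad
Y_i(\beta,\tau)=\frac{L_i^2}{\psi(L_i)}E_*(\delta_i\kappa_iq_i\mid\beta,\tau).
\]
Apply Lemma~\ref{lem:red} and Proposition~\ref{prp:iff}(ii) to a single observation with fixed $(\beta,\tau)$. They give $X_i\sim\psi(\tau L_i)/\psi(L_i)\to\tau^{-\alpha}$ and $Y_i/X_i\to1+\alpha$ for every $(\beta,\tau)$.

By Lemma~\ref{lem:q}(ii) and (iii), $q_i\le C(1+\beta)(\nu_ie^{-\nu_iL_i}+e^{-L_i/2})$. Also $\delta_i\kappa_i\le\nu_i\wedge\delta_i$ and $(x+x^2)e^{-x}\le Cxe^{-x/2}$. Hence, by \eqref{potter}, for large $L_i$,
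\[
X_i+Y_i\le C(1+\beta)\frac{\psi(\tau L_i/2)+L_i^2e^{-L_i/2}}{\psi(L_i)}\le C(1+\beta)(1+\tau^{-\alpha-\eta}).
\]
The $k$th power of the right side is $\Lambda$-integrable by Lemma~\ref{lem:G} and the choice of $\eta$. Dominated convergence shows that, as $\min_jL_j\to\infty$,
\[
\prod_{j\le k}X_j\to\tau^{-k\alpha},\qquad Y_i\prod_{j\le k,\,j\ne i}X_j\to(1+\alpha)\tau^{-k\alpha}\qquad\text{in }L^1(\Lambda).
\]
The first product is proportional to the posterior density of $(\beta,\tau)$ with respect to $\Lambda$. The integral of the second product divided by that of the first is $\delta_iL_iE(\kappa_i\mid y)$. Both assertions follow.
\end{proof}

\begin{proof}[Proof of parts (ii) and (iii)]
Here $0<\zeta\le k\alpha<\infty$. Put
\[
g(t)=\prod_{j\le k}\psi(\ell_jt),\qquad\Psi(L)=\int g(\tau L)G(\dd\tau),\qquad I(R)=\zeta\int_0^Rg(t)t^{\zeta-1}\dd t.
\]
The function $g$ is bounded, continuous and regularly varying at infinity with index $-k\alpha$. By Lemma~\ref{lem:G}(ii), $G(t/L)/G(1/L)\to t^\zeta$ for every $t>0$. Therefore, for all $s,R>0$,
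\begin{equation}\label{head}
\frac1{G(1/L)}\int_{\tau L\le R}g(s\tau L)G(\dd\tau)\to\zeta\int_0^Rg(st)t^{\zeta-1}\dd t=s^{-\zeta}I(sR).
\end{equation}
We first show that $\Psi$ is regularly varying with index $-\zeta$.

Suppose that $k\alpha>\zeta$, and choose $\zeta<p'<p<k\alpha$. Then $g(t)\le Ct^{-p}$ for $t\ge1$. By (P2) and $G\le1$, we have $G(t/L)/G(1/L)\le Ct^{p'}$ for all $t\ge1$ and all large $L$. Splitting into dyadic intervals gives, for $R\ge1$,
\begin{equation}\label{tail}
\frac1{G(1/L)}\int_{\tau L>R}(\tau L)^{-p}G(\dd\tau)\le C\sum_{l\ge0}(2^lR)^{-p}(2^{l+1}R)^{p'}\le CR^{p'-p}.
\end{equation}
By \eqref{head} and \eqref{tail}, $\Psi(L)\sim I(\infty)G(1/L)$, where $0<I(\infty)<\infty$.

The functions $g_L(t)=\prod_j\psi(tL_j/L)$ converge to $g$ uniformly on bounded intervals, and they satisfy $g_L(t)\le Ct^{-p}$ for $t\ge1$, uniformly in large $L$. The same argument therefore gives, for every bounded continuous $\chi$ on $[0,\infty)$,
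\[
\frac1{G(1/L)}\int\chi(\tau L)g_L(\tau L)G(\dd\tau)\to\zeta\int_0^\infty\chi(t)g(t)t^{\zeta-1}\dd t.
\]
Under the density $F_0/Z(\mathbf L)$, the law of $\tau$ is proportional to $g_L(\tau L)G(\dd\tau)$. Part (iii) now follows from Lemma~\ref{lem:red}.

Suppose next that $k\alpha=\zeta$. By (P3), $I$ is regularly varying with index $0$. Fix $s>0$ and $\ep>0$, and choose $R$ so large that
\[
|I(sR)/I(R)-1|<\ep,\qquad|s^\zeta g(st)/g(t)-1|<\ep\quad(t\ge R).
\]
Split both $\Psi(sL)$ and $\Psi(L)$ at $\tau L=R$. The ratio of the two integrals over $\tau L>R$ lies between $(1-\ep)s^{-\zeta}$ and $(1+\ep)s^{-\zeta}$. By \eqref{head}, so does the ratio of the two integrals over $\tau L\le R$ when $L$ is large. Hence $\Psi(sL)/\Psi(L)\to s^{-\zeta}$ in this case as well.

By \eqref{Z}, $Z(L\ell_1,\dots,L\ell_k)$ is regularly varying in $L$ with index $-k-\zeta$. For each $\ep>0$, we eventually have $(1-\ep)L\ell_j\le L_j\le(1+\ep)L\ell_j$ for all $j$. Since $Z$ is monotone in each argument, it follows that $Z(s\mathbf L)/Z(\mathbf L)\to s^{-k-\zeta}$ for all $s>0$. These functions are convex in $s$, so (P4) at $s=1$ gives
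\[
\sum_{i\le k}L_iZ_i(\mathbf L)/Z(\mathbf L)\to k+\zeta.
\]
Together with Lemma~\ref{lem:red}, this proves the first assertion of (ii).

If the $\ell_j$ are equal, rescale $L$ so that they equal $1$. Apply the last limit to the point $(L,\dots,L)$. By the symmetry of $Z$,
\[
Z_i(L,\dots,L)\sim(1+\zeta/k)\,Z(L,\dots,L)/L.
\]
Thus both $Z$ and $Z_i$ are regularly varying along the diagonal. By monotonicity, $Z(\mathbf L)\sim Z(L,\dots,L)$ and $Z_i(\mathbf L)\sim Z_i(L,\dots,L)$. The second assertion of (ii) follows from Lemma~\ref{lem:red}.
\end{proof}

\section{Proof of Theorem 2}

Let $P$ be the joint prior of $\la$. Put $\rho(x)=x-1-\log x$ and $x_i=\la_i^0/\la_i$, and define, for real $N\ge1$,
\[
D(\la)=\sum_{i=1}^n\delta_i\rho(x_i),\qquad J(N)=\int e^{-ND(\la)}P(\dd\la).
\]
By conditional independence, $J(N)=E(\prod_iJ_i)$, where $J_i=E\{e^{-N\delta_i\rho(x_i)}\mid\beta,\nu_i\}$. Write $v_i=\nu_i\wedge N$, so that $V_i=1+v_i$, and let $\phi(v)=v\wedge v^{1/2}$. Two lemmas determine the order of $J(N)$.

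\begin{lem}\label{lem:Ji}
For all $N\ge1$ and $\nu_i,\beta>0$,
\begin{equation}\label{up}
N^{1/2}J_i\le C(1+\beta)\,\phi(v_i)\exp[-cv_i\{(\beta-\la_i^0)^2\wedge1\}].
\end{equation}
If $\beta$ is restricted to a compact subset of $(0,\infty)$, then also
\begin{equation}\label{low}
N^{1/2}J_i\ge c\,\phi(v_i)\exp\{-Cv_i(\beta-\la_i^0)^2\}.
\end{equation}
\end{lem}

\begin{proof}
Put $t=N\delta_i$, $\nu=\nu_i$ and $r=\beta/\la_i^0$. Conditionally on $(\beta,\nu)$, $x_i\sim\Ga(1+\nu,r\nu)$. By direct integration and (P5),
\[
J_i=\frac{e^t(r\nu)^{1+\nu}\,\Gamma(1+\nu+t)}{\Gamma(1+\nu)(r\nu+t)^{1+\nu+t}}
\asymp\Big(\frac{1+\nu+t}{1+\nu}\Big)^{1/2}\frac{r\nu}{r\nu+t}\,e^{-\Delta},
\]
where
\[
\Delta=(\nu+t)\log\frac{r\nu+t}{\nu+t}-\nu\log r=\int_1^r\frac{\nu t(x-1)}{x(x\nu+t)}\dd x.
\]
At $r=1$, the factor multiplying $e^{-\Delta}$ is $\asymp N^{-1/2}\phi(v_i)$, as one checks separately for $\nu\le1$, $1\le\nu\le N$ and $\nu\ge N$. For general $r$, it changes by a factor between $r\wedge1$ and $\max(r,1)$. The integral expression gives
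\[
\frac{\nu t}{\nu+t}\cdot\frac{(r-1)^2\wedge1}{8}\le\Delta\le\frac{\nu t}{\nu+t}\cdot\frac{(r-1)^2}{2(r\wedge1)^2}.
\]
Since $\nu t/(\nu+t)\asymp v_i$, both inequalities follow.
\end{proof}

Let $Q_N(\tau)$ be the expectation of $\Phi_N$ over $u_1,\dots,u_m$ for a given $\tau$. It is at least $1$, it is nondecreasing in $\tau$ and $N$, and
\begin{equation}\label{scale}
Q_N(s\tau)\le s^{d/2}Q_N(\tau)\qquad(s\ge1).
\end{equation}

\begin{lem}\label{lem:J}
If {\rm(C1)} holds or $E(\tau^{n/2})<\infty$, then $J(N)\asymp N^{-n/2}S_N$ for $N\ge1$. In the second case, $S_N\asymp Q_N(1)$.
\end{lem}

\begin{proof}
Choose compact intervals $[\tau_0,\tau_1]$ and $[u_-,u_+]$ in $(0,\infty)$ with positive mass under $\Pi_\tau$ and $\Pi$, respectively. In the case of (C1), put $\sigma_-(\tau)=\sigma_+(\tau)=\psi(1+\tau)$. In the case of the moment condition, put $\sigma_-(\tau)=1(\tau_0\le\tau\le\tau_1)$ and $\sigma_+(\tau)=1$. We claim that, for each fixed $h>0$,
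\begin{equation}\label{signal}
c\,\sigma_-(\tau)1(\tau\ge\tau_0)\le E\{\phi(v_i)e^{-hv_i}\mid\tau\}\le C\{\sigma_+(\tau)+Ne^{-hN}\}.
\end{equation}
The expectation lies between $e^{-h}\tau M(1/\tau)$ and $\psi(h\tau)/h+Ne^{-hN}$. Under (C1), $M$ is positive, and \eqref{signal} follows from \eqref{psi}. In the other case the upper bound is immediate, and the lower bound follows by restricting to $u_i\in[u_-,u_+]$.

We next prove that
\begin{equation}\label{sandwich}
c\,E\{\sigma_-(\tau)^{n-m}Q_N(\tau)1(\tau\ge\tau_0)\}\le N^{n/2}J(N)\le C\,E\{\sigma_+(\tau)^{n-m}Q_N(\tau)\}.
\end{equation}
The right side is bounded away from zero, so it absorbs bounded additive terms.

Consider first an unknown grand mean. Choose $\eta\in(0,1)$ so that the intervals $[\mu-\eta,\mu+\eta]$, where $\mu$ runs over the distinct coordinates of $\la^0$, are disjoint and contained in $(0,\infty)$. On these intervals the density of $\beta$ is bounded above and away from zero.

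For the upper bound, values of $\beta$ outside all the intervals contribute at most $CE\{(1+\beta)^n\}$ to $N^{n/2}J(N)$, by \eqref{up}. Now fix $\mu$ and let $\mathcal I=\{i:\la_i^0=\mu\}$. We have
\[
\int_{\mu-\eta}^{\mu+\eta}\prod_{i\in\mathcal I}\phi(v_i)e^{-cv_i(\beta-\mu)^2}\dd\beta
\le C\,\frac{\prod_{i\in\mathcal I}V_i^{1/2}}{\max_{i\in\mathcal I}V_i^{1/2}}.
\]
The last fraction does not decrease when an index is added to $\mathcal I$, because every $V_i\ge1$. Since $|\mathcal I|\le m$, its conditional expectation given $\tau$ is at most $Q_N(\tau)$. For $i\notin\mathcal I$, \eqref{up} gives $N^{1/2}J_i\le C\phi(v_i)e^{-c\eta^2v_i}$ throughout the interval, and we apply \eqref{signal}. Terms containing $Ne^{-hN}$ are bounded, because $Q_N\le(1+N)^{n/2}$. Finally, $\sigma_+^{n-|\mathcal I|}\le\sigma_+^{n-m}$. Summing over $\mu$ gives the upper bound in \eqref{sandwich}.

For the lower bound, let $\mu$ be the common value of $\la_1^0,\dots,\la_m^0$, and restrict to the event
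\[
\tau\ge\tau_0,\qquad\min_{i\le m}u_i\ge u_-,\qquad|\beta-\mu|\le\eta\big/\max_{i\le m}V_i^{1/2}.
\]
On this event, \eqref{low} gives $N^{1/2}J_i\ge cV_i^{1/2}$ for $i\le m$, and $N^{1/2}J_i\ge c\,\phi(v_i)e^{-Cv_i}$ for $i>m$. Integrating over $\beta$ and $u_{m+1},\dots,u_n$ and using \eqref{signal}, we get
\[
N^{n/2}J(N)\ge c\,E\Big\{\sigma_-(\tau)^{n-m}\,\Phi_N\,1\big(\tau\ge\tau_0,\ \min_{i\le m}u_i\ge u_-\big)\Big\}.
\]
Since $\Phi_N$ is nondecreasing in each $u_i$, the covariance inequality, applied to one $u_i$ at a time, shows that the restriction on the $u_i$ reduces the expectation by a factor no smaller than $\Pi([u_-,\infty))^m$. This proves the lower bound in \eqref{sandwich}.

For a known grand mean there is no integration over $\beta$. For $i\le m$, Lemma~\ref{lem:Ji} gives $N^{1/2}J_i\asymp\phi(v_i)$. This is at most $V_i^{1/2}$, and it is at least $cV_i^{1/2}$ when $\tau\ge\tau_0$ and $u_i\ge u_-$. The factors with $i>m$ are covered by \eqref{signal}. The covariance inequality then gives \eqref{sandwich} as before.

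Under (C1), the expectation on the right of \eqref{sandwich} is $S_N$. The expectation on the left is at least $cS_N$, because the part of $S_N$ coming from $\tau<\tau_0$ is at most
\[
Q_N(\tau_0)\le C\,E\{\psi(1+\tau)^{n-m}Q_N(\tau)1(\tau_0\le\tau\le\tau_1)\}.
\]
Under the moment condition, \eqref{scale} shows that $S_N$ and both expectations in \eqref{sandwich} are at most $E\{(1+\tau)^{d/2}\}Q_N(1)$. All three are at least $cQ_N(\tau_0)$, which is at least $cQ_N(1)$ by \eqref{scale} again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:KL}]
Let $z_i$ be the mean of the $N$ replications of $y_i/\la_i^0$, so that $z_i\sim\Ga(N\delta_i,N\delta_i)$. The likelihood ratio $\mathcal L(\la)$ of $\la$ against $\la^0$ satisfies
\[
\log\mathcal L(\la)=-ND(\la)-N\sum_i\delta_i(x_i-1)(z_i-1).
\]
By the chain rule for the KL divergence, $NR_N=-E\log\int\mathcal L\,\dd P$.

Let $\widetilde P(\dd\la)=e^{-ND(\la)}P(\dd\la)/J(N)$. Each $x_i$ is $\widetilde P$-integrable, since $x_ie^{-ND}$ is bounded. By Jensen's inequality,
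\[
\log\int\mathcal L\,\dd P\ge\log J(N)-N\sum_i\delta_i(z_i-1)\int(x_i-1)\dd\widetilde P.
\]
Taking expectations gives $NR_N\le-\log J(N)$.

For the opposite bound, note that
\[
\sup_{x>0}\{-\rho(x)-(x-1)t\}=\rho(1+t)\quad(t>-1),\qquad\rho(1+t)\le t^2\quad(t\ge-1/2).
\]
On the event $\mathcal E=\{\min_iz_i\ge3/4\}$, take $t=2(z_i-1)$ to obtain
\[
\log\mathcal L(\la)\le-\frac N2D(\la)+2N\sum_i\delta_i(z_i-1)^2.
\]
The last term has expectation $2n$. Outside $\mathcal E$, take $t=z_i-1$ to obtain $\log\mathcal L\le N\sum_i\delta_i\rho(z_i)$. Chernoff's bound gives $\pr(\mathcal E^c)\le ne^{-cN}$. Since $\rho^2$ is convex, $E\{\rho(z_i)^2\}$ is at most its finite value for $N=1$. By the Cauchy--Schwarz inequality, the expectation of $N\sum_i\delta_i\rho(z_i)$ over $\mathcal E^c$ is therefore $o(1)$. Hence
\[
NR_N\ge-\pr(\mathcal E)\log J(N/2)-2n-o(1).
\]
The quantity $S_N$ is positive and nondecreasing in $N$. Thus Lemma~\ref{lem:J} and $J\le1$ give $|\log J(N/2)|=O(\log N)$ and $J(N/2)\le CJ(N)$. It follows that $NR_N=-\log J(N)+O(1)$, and Lemma~\ref{lem:J} proves (i).

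For (ii), let $\theta_*=\min\{d/2,\,mb,\,c_\tau+(n-m)\alpha\}$. By (i), it suffices to show that $S_N=N^{d/2-\theta_*+o(1)}$. We always have $S_N\ge c$. If $b<\infty$, restricting to $\tau\in[\tau_0,\tau_1]$ and $\min_{i\le m}u_i>N$ gives $S_N\ge N^{d/2-mb+o(1)}$. Restricting instead to $N<\tau\le2N$ and $\min_{i\le m}u_i\ge u_-$ gives
\begin{equation}\label{global}
S_N\ge cN^{d/2}\,\psi(N)^{n-m}\,\Pi_\tau((N,2N]).
\end{equation}
If $c_\tau<\infty$, the right side is $N^{d/2-c_\tau-(n-m)\alpha+o(1)}$. Together these show that $S_N\ge N^{d/2-\theta_*+o(1)}$.

The geometric mean of the $d$ smallest $V_i$ is at most that of all $m$. Also $V_i\le1+N$ and $V_i\le(1+\tau)(1+u_i)$. Therefore, for $0\le\theta\le d/2$,
\begin{equation}\label{gm}
\Phi_N\le\prod_{i\le m}V_i^{d/(2m)}\le(1+N)^{d/2-\theta}(1+\tau)^\theta\prod_{i\le m}(1+u_i)^{\theta/m}.
\end{equation}
If $\theta_*=0$, take $\theta=0$. Otherwise take any $0<\theta<\theta_*$. Then $E\{(1+u)^{\theta/m}\}$ is finite by (C2). The expectation $E\{\psi(1+\tau)^{n-m}(1+\tau)^\theta\}$ is finite by \eqref{psi}, (C4) and summation over dyadic intervals. Thus $S_N\le C_\theta N^{d/2-\theta}$, and letting $\theta\uparrow\theta_*$ completes the proof.
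\end{proof}

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:one}]
Apply Theorem~\ref{thm:KL}(i) with a known grand mean. If $\la^0\ne1$, then $d=0$ and $\Phi_N=1$. If $\la^0=1$, then
\[
Q_N(1)=E\{(1+u\wedge N)^{1/2}\}=1+\frac12\int_0^N(1+x)^{-1/2}\,\Pi((x,\infty))\dd x.
\]
This diverges if and only if $E(u^{1/2})=\infty$. In the three listed cases it has order $N^{1/2-b}$, $\log N$ and $1$, respectively.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:default}]
Gamma priors have all moments, so $S_N\asymp Q_N(1)$. If $b>d/(2m)$, then \eqref{gm} with $\theta=d/2$ shows that $Q_N(1)$ is bounded. If $b\le d/(2m)$, then monotone convergence gives
\[
\lim_{N\to\infty}Q_N(1)\ge E\big\{(\min_{i\le m}u_i)^{d/2}\big\}=\infty,
\]
because $\pr(\min_{i\le m}u_i>x)\asymp x^{-mb}$ for $x\ge1$. Since $d=m-1$, this proves (i). For (ii), $\alpha=2$ and $k\alpha-\zeta=(5k-n-0.2)/2$. This is negative if $5k\le n$ and positive if $5k>n$.
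\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:best}]
Here $\alpha=0$ and $a_\tau=1$, so Theorem~\ref{thm:tail}(i) applies for every $k$. By \eqref{psi}, $\psi(N)\asymp(\log N)^{-1-a}$, and $\Pi_\tau((N,2N])\asymp(\log N)^{-2}$. Hence \eqref{global} and the bound $S_N\le(1+N)^{d/2}$ give $\log S_N=(d/2)\log N+O(\log\log N)$. The result follows from Theorem~\ref{thm:KL}(i) with $d=m-1$.
\end{proof}

\end{document}
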